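\documentclass[lettersize,journal]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{R-GADMM: Near-Optimal Cloud-Round Complexity of Group-Based ADMM with Few or No Regroupings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In group-based versions of the Alternating Direction Method of Multipliers (ADMM), each edge server solves a subproblem for $m$ clients so that the cloud can be contacted less often. Existing guarantees for these methods do not show how many cloud rounds the groups save. Other ways of exploiting a random group need special losses, dimension-dependent factors, or fresh clients in every iteration. This paper proposes Regrouped Group-Based ADMM (R-GADMM) and determines the saving for general convex objectives in every dimension. For strongly convex, possibly nonsmooth objectives, one random grouping reduces the number of rounds needed to approach the minimizer by a factor $\sqrt m$. For the objective error of Lipschitz convex problems, $p$ random groupings give a factor $m^{1/2-2^{-p-1}}$. Hence $\mathcal O(\log\log m)$ groupings give the full factor $\sqrt m$ at every accuracy. For smooth problems with condition number $\kappa$, the error is halved in $\mathcal O(\sqrt{\kappa/m}+\log\log m)$ rounds with $\mathcal O(\log\log m)$ groupings. With $G$ groups, the leading terms are optimal among span algorithms up to a factor $\mathcal O(\log G)$, even against regrouping in every round with full knowledge of the data. No bounded number of groupings improves the order of the asymptotic linear rate.
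\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, ADMM, client grouping, hierarchical edge networks, communication complexity, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{earning} over an edge network involves two kinds of communication. Clients reach nearby edge servers cheaply, whereas an exchange with the cloud is slow. Hierarchical architectures therefore divide the clients into groups and move as much coordination as possible to the edge \cite{Liu2020}.

The Alternating Direction Method of Multipliers (ADMM) fits this structure well \cite{Boyd2011}. Each group minimizes its own part of an augmented Lagrangian, and the cloud only reconciles the group models. Clients have been grouped by similarity \cite{Wang2017}, by topology \cite{Elgabli2020}, and by speed. The last rule is used in P-GADMM, due to Wei et al.\ \cite{Wei2026}. For a static grouping, exact group subproblems and strongly convex objectives, they state a time-averaged $\mathcal O(1/K)$ bound on the squared distance to the minimizer after $K$ rounds, up to a staleness-induced error floor. They leave adaptive grouping for future work.

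These studies raise three basic questions. How many cloud rounds can groups of size $m$ save? Can a carefully designed grouping beat a random one? How often must the groups change?

A random group has a gradient close to the global gradient at any point chosen in advance. However, the iterates depend on the grouping, so this fact does not apply to them. The usual remedy is concentration that holds uniformly over all models, and this fails for general convex losses in high dimension \cite{Shalev2009,Feldman2016}. Drawing new groups in every round avoids the dependence, but requires constant reorganization of the network.

In this paper, we show that this reorganization is almost entirely unnecessary. A run of ADMM, however long, needs its groups to be representative at only one point, namely the solution of the problem being solved. We arrange training as a short sequence of such runs, in which each run squares a normalized error. The resulting method is called Regrouped Group-Based ADMM (R-GADMM). Our contributions, collected in Table~\ref{tab:results}, are the following.

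\begin{enumerate}
\item We show that about $\log_2\log_2 m$ random groupings give a $\sqrt m$-fold saving for every Lipschitz convex problem. Their number does not depend on the accuracy, the dimension or the number of groups. For smooth problems, the same number suffices for each halving of the error, whatever the condition number. The leading terms contain no logarithmic factors.

\item We show that a single static grouping already gives the factor $\sqrt m$ for strongly convex objectives when the error is the distance to the minimizer, as in \cite{Wei2026}. For the objective error, it gives $m^{1/4}$ on Lipschitz problems and $m^{1/6}$ on smooth problems.

\item We prove that no grouping rule improves on $\sqrt m$ in the worst case by more than a factor $\mathcal O(\log G)$. We also prove that a faster linear rate requires a number of groupings that grows with the accuracy. Both bounds hold for span algorithms with unlimited edge computation and message size.
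\end{enumerate}

\begin{table*}[t]
\centering
\caption{Cloud Rounds for Error $\eps$, up to Absolute Constants and Rounding. Here $p_m=\lceil\log_2\log_2(4m)\rceil$ and $\ell$ Is the Number of Halvings of the Initial Error Bound. The Regrouping Column Omits an Additive Term of the Order of the Number of Groupings.}
\label{tab:results}
\footnotesize
\begin{tabular}{lcccc}
\toprule
Objectives (error measure) & Worst-case fixed grouping & One random grouping & With regrouping & Groupings used\\
\midrule
Strongly convex (distance) & $\zeta/(\mu\eps)$ & $\zeta/(\mu\eps\sqrt m)$ & $\zeta/(\mu\eps\sqrt m)$ & $1$\\
Lipschitz convex (objective) & $BR/\eps$ & $BR/(\eps m^{1/4})$ & $BR/(\eps\sqrt m)$ & $p_m$\\
Smooth convex (objective) & $\sqrt{LR^2/\eps}$ & $\sqrt{LR^2/\eps}\,/m^{1/6}$ & $\sqrt{LR^2/(m\eps)}$ & $p_m\ell$\\
Smooth strongly convex (objective) & $\ell\sqrt\kappa$ & no gain as $\eps\to0$ & $\ell\sqrt{\kappa/m}$ & $p_m\ell$\\
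\bottomrule
\end{tabular}
\end{table*}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} defines R-GADMM. Its convergence is analyzed in Section~\ref{sec:conv}, the lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} states what remains open.

\section{Related Work}
\label{sec:related}

\subsection{ADMM and Grouped Distributed Optimization}

Besides \cite{Wang2017,Elgabli2020,Wei2026}, ADMM has been developed for hierarchical federated learning \cite{Azimi2024} and for tree networks \cite{Nguyen2026}. Varying the step sizes or the penalty is known to accelerate primal-dual methods under strong convexity \cite{Chambolle2011,Xu2017}. Lemma~\ref{lem:stage} is a version of that result, and we include its proof for completeness. Wang et al.\ \cite{Wang2022} studied random grouping for hierarchical SGD and used the variance calculation that appears in Lemma~\ref{lem:sample}.

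To our knowledge, these works do not identify the best possible dependence of the number of cloud rounds on the group size.

\subsection{Optimization with Randomly Partitioned Data}

For arbitrary local objectives, unlimited local computation does not improve on accelerated gradient descent \cite{Arjevani2015}. Faster methods exist when the local Hessians \cite{Shamir2014,Hendrikx2020,Kovalev2022} or subgradients \cite{Zhang2025} are uniformly similar. Random partitions provide such similarity only under restrictions on the losses or the dimension. Shamir \cite{Shamir2016} analyzed one random partition for least squares. Lee et al.\ \cite{Lee2017} obtained $\widetilde{\mathcal O}(\sqrt{\kappa/m})$ rounds for smooth strongly convex sums by supplying fresh samples to successive iterations, and proved a lower bound for random partitions.

The closest result is due to Jin et al.\ \cite{Jin2025}. They show that $\widetilde{\mathcal O}(L/\alpha)$ sampled components can be reused across $\widetilde{\mathcal O}(\sqrt{\alpha/\mu})$ full gradients. With one random group as the sample, this gives $\widetilde{\mathcal O}(\sqrt{\kappa/m})$ rounds without regrouping. When the hidden polylogarithmic factors are small, this is stronger than our static bounds on the objective error. Their argument perturbs every coordinate and compares distributions in total variation, so it is finite-dimensional. It also accesses individual members of the group.

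Our upper bounds use only the aggregated group objectives and hold in any Hilbert space with absolute constants. Theorem~\ref{thm:wear} shows that a faster linear rate with these properties is impossible without regrouping.

\subsection{Recursive Regularization}

Solving a sequence of increasingly regularized problems is the idea behind recursive regularization \cite{AllenZhu2018} and iterative localization \cite{Feldman2020}. Schedules with doubly logarithmically many stages appear in \cite{Feldman2020} and in online learning with switching costs \cite{Cesa2013}. We borrow both ideas. For smooth problems, our dual initialization is the gradient correction of SVRG \cite{Johnson2013} and DANE \cite{Shamir2014}.

The new step is to combine these tools with ADMM so that one random grouping serves an entire stage, independently of the number of rounds in that stage.

\section{System Model and Problem Formulation}
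\label{sec:model}

The network has $M=mG$ clients, $G\ge2$ edge servers and one cloud server. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering
\caption{Main Notation}
\label{tab:notation}
\footnotesize
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$M,G,m$ & numbers of clients, groups, and clients per group\\
$f_i,F_g,F$ & client, group, and global objectives\\
$w^*,F^*$ & global minimizer and minimum value\\
$w^k,w_g^k,\lambda_g^k$ & global, group, and dual variables\\
$\rho_k$ & penalty at iteration $k$ of a stage\\
$c_j,u_j$ & output and exact solution of stage $j$\\
$a_i$ & anchor vector of client $i$\\
$p$, $\gamma_p$ & number of groupings, and $m^{-1/2+2^{-p-1}}$\\
$K$ & total number of cloud rounds\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Grouping Strategy}

A \emph{grouping} is a partition of the clients into sets $\mathcal G_1,\dots,\mathcal G_G$ of size $m$. A \emph{random grouping} is drawn uniformly, independently of the objectives and of all earlier draws. We write $\avg_i$ and $\avg_g$ for averages over clients and groups. For vectors $v_1,\dots,v_M$, we put
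\[
\bar v=\avg_i v_i,\qquad \bar v_g=\frac1m\sum_{i\in\mathcal G_g}v_i .
\]

\subsection{Distributed Optimization Formulation}

Client $i$ holds a continuous convex function $f_i$ on a real Hilbert space $\mathcal H$, for example $\mathbb R^d$ with arbitrary $d$. The task is to minimize
\[
F=\avg_i f_i=\avg_g F_g,\qquad F_g=\frac1m\sum_{i\in\mathcal G_g}f_i .
\]
In one \emph{cloud round} of our algorithm, the cloud broadcasts a constant number of vectors and each group returns one vector. This vector is either a gradient of $F_g$ or the solution of an ADMM subproblem for $F_g$. As in the analytical model of \cite{Wei2026}, subproblems are solved exactly. We count cloud rounds and groupings, and we do not count the work inside a group.

\section{Proposed R-GADMM Algorithm}
\label{sec:alg}

R-GADMM proceeds in \emph{stages}, and the grouping is fixed within a stage. A stage has a center $c$, a weight $\nu\ge0$ and anchor vectors $a_1,\dots,a_M$. It applies ADMM to
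\[
H_g(w)=F_g(w)+\frac\nu2\|w-c\|^2 .
\]
Let $\sigma>0$ be a strong convexity modulus of every $H_g$. The stage uses
\begin{equation}
w^0=c,\qquad \lambda_g^0=\bar a-\bar a_g,\qquad \rho_k=\sigma k/2 .
\label{eq:init}
\end{equation}
For nonsmooth problems, we take $a_i=0$. For smooth problems, we take $a_i=\nabla f_i(x)$ at an \emph{anchor point} $x$. One round computes $\bar a=\nabla F(x)$, after which any group can form $\lambda_g^0$ by itself. Iteration $k=0,1,\dots$ consists of Steps 1--3 and costs one round.

\subsection{Step 1: Group Update}
Every group computes
\begin{equation}
w_g^{k+1}=\arg\min_{w}\Big[H_g(w)+\langle\lambda_g^k,w\rangle+\frac{\rho_k}2\|w-w^k\|^2\Big].
\label{eq:group}
\end{equation}

\subsection{Step 2: Global Update}
The cloud forms
\begin{equation}
w^{k+1}=\avg_g w_g^{k+1}.
\label{eq:global}
\end{equation}

\subsection{Step 3: Dual Update}
Every edge server sets
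\begin{equation}
\lambda_g^{k+1}=\lambda_g^k+\rho_k(w_g^{k+1}-w^{k+1}).
\label{eq:dual}
\end{equation}
By \eqref{eq:init} and \eqref{eq:global}, the dual variables always sum to zero.

\subsection{Step 4: Recentering and Regrouping}
The output of a stage becomes the center of the next stage. Each of the first $p$ stages draws a new grouping, and later stages keep the last one. Algorithm~\ref{alg:main} specifies the parameters, with
\[
\gamma_p=m^{-1/2+2^{-p-1}} .
\]
The numbers $\nu_j,n_j,r_j$ are deterministic. We call one execution of the algorithm a \emph{phase}.

\begin{algorithm}[t]
\caption{One Phase of R-GADMM}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Center $c_0$, anchors $\{a_i\}$, numbers $R,B,\eps>0$, integer $p\ge1$
\ENSURE Model $c_J$
\STATE $N\leftarrow48\gamma_pBR/\eps$, \ $J\leftarrow\max\{p,\lceil\log_4N\rceil\}$, \ $r_0\leftarrow R$.
\FOR{$j=1,\dots,J$}
\IF{$j\le p$}
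\STATE Draw a random grouping and set $m_j\leftarrow m$.
\ELSE
\STATE Keep the grouping and set $m_j\leftarrow1$.
\ENDIF
\STATE $\nu_j\leftarrow2^{1-j}\eps/r_{j-1}^2$, \ $n_j\leftarrow\lceil2^{-j}N\rceil$.
\STATE $r_j\leftarrow3\cdot2^jB/(\sqrt{m_j}\,\nu_jN)$.
\STATE Initialize by \eqref{eq:init} with $c=c_{j-1}$ and $\sigma=\nu=\nu_j$.
\STATE Perform \eqref{eq:group}--\eqref{eq:dual} for $k=0,\dots,n_j-1$.
\STATE $c_j\leftarrow w^{n_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:conv}

We first bound the error of a stage by the imbalance of the groups at one point. We then estimate this imbalance and follow the error through the stages of a phase.

\subsection{Preliminaries}

Each result uses one of three alternative assumptions. The constants in them are known to the algorithm.

\begin{assumption}[Strong Convexity]
\label{as:sc}
Each $f_i$ is $\mu$-strongly convex. At the minimizer $w^*$ of $F$, there are $s_i\in\partial f_i(w^*)$ with $\bar s=0$ and $\avg_i\|s_i\|^2\le\zeta^2$.
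\end{assumption}

\begin{assumption}[Lipschitz Continuity]
\label{as:lip}
Each $f_i$ is convex and $B$-Lipschitz, and $F$ has a minimizer with $\|w^*\|\le R$.
\end{assumption}

\begin{assumption}[Smoothness]
\label{as:sm}
Each $f_i$ is convex with an $L$-Lipschitz gradient, and $F$ has a minimizer with $\|w^*\|\le R$.
\end{assumption}

We use two standard facts about a convex function $h$ with an $L$-Lipschitz gradient \cite{Nesterov2018,Beck2009}. First,
\begin{multline}
\|\nabla h(x)-\nabla h(y)\|^2\\
\le2L\big(h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big).
\label{eq:coco}
\end{multline}
Second, if $x^*$ minimizes $h$, then $k$ steps of accelerated gradient descent from $x^0$ give
\begin{equation}
h(x^k)-h(x^*)\le2L\|x^0-x^*\|^2/k^2 .
\label{eq:agd}
\end{equation}

\subsection{Lyapunov Difference}

Fix a stage, and let $u$ minimize $F+\frac\nu2\|\cdot-c\|^2$. By the sum rule, there are $s_i\in\partial f_i(u)$ with $\bar s+\nu(u-c)=0$. For any such choice, define
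\[
v_i=s_i-a_i,\qquad I=\avg_g\|\bar v_g-\bar v\|^2 .
\]
We call $I$ the \emph{imbalance} of the grouping. Given the center and the anchors, neither $u$ nor the vectors $v_i$ depend on the grouping.

\begin{lemma}[Error of One Stage]
\label{lem:stage}
For every $n\ge1$,
\[
\|w^n-u\|^2\le\frac{5I}{\sigma^2n^2}.
\]
\end{lemma}

\begin{IEEEproof}
Put $\lambda_g^\circ=\bar s-\bar s_g$. These vectors sum to zero, and
\[
-\lambda_g^\circ=\bar s_g+\nu(u-c)\in\partial H_g(u).
\]
Define
\[
e_k=\avg_g\|\lambda_g^k-\lambda_g^\circ\|^2,\qquad d_k=\|w^k-u\|^2,
\]
and the Lyapunov function $V^k=e_k+\rho_k^2d_k$. By \eqref{eq:init}, $e_0=I$.

Since $\rho_0=0$, we have $\lambda_g^1=\lambda_g^0$ and $-\lambda_g^0\in\partial H_g(w_g^1)$. Strong convexity gives $\sigma\|w_g^1-u\|\le\|\lambda_g^0-\lambda_g^\circ\|$. Hence $d_1\le I/\sigma^2$ and $V^1\le5I/4$.

Now let $k\ge1$. The optimality condition of \eqref{eq:group}, combined with \eqref{eq:dual}, reads
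\[
-\lambda_g^{k+1}-\rho_k(w^{k+1}-w^k)\in\partial H_g(w_g^{k+1}).
\]
Apply strong monotonicity of $\partial H_g$ at $w_g^{k+1}$ and $u$, and average over $g$. By \eqref{eq:global} and Jensen's inequality,
\begin{multline}
\avg_g\langle\lambda_g^{k+1}-\lambda_g^\circ,w_g^{k+1}-u\rangle\\
+\rho_k\langle w^{k+1}-w^k,w^{k+1}-u\rangle\le-\sigma d_{k+1}.
\label{eq:mono}
\end{multline}
The vectors $\lambda_g^{k+1}-\lambda_g^\circ$ sum to zero. In the first term, we may therefore replace $w_g^{k+1}-u$ by
\[
w_g^{k+1}-w^{k+1}=(\lambda_g^{k+1}-\lambda_g^k)/\rho_k .
\]
Multiply \eqref{eq:mono} by $2\rho_k$, and use $2\langle x-y,x-z\rangle\ge\|x-z\|^2-\|y-z\|^2$ in both terms. This yields
\[
e_{k+1}+(\rho_k^2+2\sigma\rho_k)d_{k+1}\le e_k+\rho_k^2d_k .
\]
For $k\ge1$, we have
\[
\rho_k^2+2\sigma\rho_k=\sigma^2(k^2+4k)/4\ge\rho_{k+1}^2 .
\]
Thus $V^{k+1}\le V^k$, and $\rho_n^2d_n\le V^1\le5I/4$.
\end{IEEEproof}

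\subsection{Explicit Bound on the Imbalance}

\begin{lemma}[Effect of Grouping]
\label{lem:sample}
Every grouping satisfies $I\le\avg_i\|v_i\|^2$. If the grouping is random and independent of $v_1,\dots,v_M$, then
\[
\E[I\mid v_1,\dots,v_M]\le\frac1m\avg_i\|v_i\|^2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $\tilde v_i=v_i-\bar v$ and $S=\avg_i\|\tilde v_i\|^2\le\avg_i\|v_i\|^2$. Jensen's inequality gives $I\le S$. Since $\sum_i\tilde v_i=0$, a uniformly random pair of distinct clients satisfies $\E\langle\tilde v_i,\tilde v_{i'}\rangle=-S/(M-1)\le0$. Expanding the square gives $\E\|\bar v_g-\bar v\|^2\le S/m$ for every $g$.
\end{IEEEproof}

\begin{lemma}[Effect of the Anchor]
\label{lem:anchor}
Under Assumption~\ref{as:lip} with $a_i=0$, we have $\avg_i\|v_i\|^2\le B^2$. Under Assumption~\ref{as:sm} with anchor point $x$,
\[
\avg_i\|v_i\|^2\le4L\big(F(u)-F^*\big)+4L\big(F(x)-F^*\big).
\]
\end{lemma}

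\begin{IEEEproof}
The first claim follows from $\|s_i\|\le B$. For the second, averaging \eqref{eq:coco} and using $\nabla F(w^*)=0$ gives
\[
\avg_i\|\nabla f_i(y)-\nabla f_i(w^*)\|^2\le2L(F(y)-F^*)
\]
for every $y$. Apply this at $y=u$ and $y=x$, and use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$.
\end{IEEEproof}

\subsection{Error Propagation Across Stages}

Lemma~\ref{lem:stage} controls a distance. Converting it directly into an objective error would waste the gain from grouping. Instead, each stage treats the remaining distance as the radius of a new problem. The solution of that problem depends on the earlier groupings, which is the reason for drawing a new one.

\begin{proposition}[Guarantee for One Phase]
\label{prop:phase}
Let the inputs of Algorithm~\ref{alg:main} satisfy $\E\|c_0-w^*\|^2\le R^2$ and one of the following conditions.
\begin{enumerate}
\item[(i)] Each $f_i$ is convex and $B$-Lipschitz, and $a_i=0$.
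\item[(ii)] Each $f_i$ is convex with an $L$-Lipschitz gradient, and the anchor point satisfies $\E F(x)-F^*\le\Delta$, where $\Delta\ge\eps$ and $B^2=8L\Delta$.
\end{enumerate}
Then $\E F(c_J)-F^*\le3\eps$. The phase uses $p$ groupings and at most $96\gamma_pBR/\eps+p+1$ rounds.
\end{proposition}

\begin{IEEEproof}
Let $u_j$ minimize $F+\frac{\nu_j}2\|\cdot-c_{j-1}\|^2$, and put $u_0=w^*$. We prove by induction that
\begin{equation}
\E\|c_j-u_j\|^2\le r_j^2,\qquad \E F(u_j)-F^*\le(1-2^{-j})\eps .
\label{eq:ind}
\end{equation}
Both statements hold for $j=0$. For $j\ge1$, comparing $u_j$ with $u_{j-1}$ in the problem that defines $u_j$ gives
\[
F(u_j)\le F(u_{j-1})+\frac{\nu_j}2\|u_{j-1}-c_{j-1}\|^2 .
\]
The last term has expectation at most $\nu_jr_{j-1}^2/2=2^{-j}\eps$. This proves the second statement of \eqref{eq:ind}.

Lemma~\ref{lem:anchor} now gives $\E\avg_i\|v_i\|^2\le B^2$ in stage $j$, under either condition. The vectors $v_i$ can be chosen as functions of $c_{j-1}$ and the anchors. For $j\le p$, they are therefore independent of the grouping of stage $j$. For $j>p$, we use the first part of Lemma~\ref{lem:sample}, which needs no independence. In both cases $\E I\le B^2/m_j$. By Lemma~\ref{lem:stage},
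\[
\E\|c_j-u_j\|^2\le\frac{5B^2}{m_j\nu_j^2n_j^2}\le r_j^2,
\]
which completes the induction.

We next solve the recursion for $r_j$. Substituting $\nu_j$ gives
\[
r_j=\frac{3\cdot4^jB\,r_{j-1}^2}{2\sqrt{m_j}\,\eps N}.
\]
In terms of $y_j=24\cdot4^jBr_j/(\eps N)$, this becomes
\[
y_j=\frac{y_{j-1}^2}{\sqrt{m_j}},\qquad y_0=\frac1{2\gamma_p}.
\]
Each of the first $p$ stages squares $y_j/\sqrt m$. Hence
\[
y_p=\sqrt m\,\Big(\tfrac12m^{-2^{-p-1}}\Big)^{2^p}=2^{-2^p}.
\]
Each later stage squares $y_j$, so $y_J\le1$. Since $4^J\ge N$, it follows that $Br_J\le\eps$.

Under (i), we obtain $\E F(c_J)-F^*\le\eps+Br_J\le2\eps$. Under (ii), smoothness, Young's inequality and \eqref{eq:coco} give
\begin{align*}
F(c_J)&\le F(u_J)+\frac{\|\nabla F(u_J)\|^2}{2L}+L\|c_J-u_J\|^2\\
&\le F^*+2\big(F(u_J)-F^*\big)+L\|c_J-u_J\|^2 .
\end{align*}
Here $Lr_J^2\le\eps^2/(8\Delta)\le\eps$, so the expected error is at most $3\eps$.

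Finally, $\sum_jn_j\le N+J\le2N+p$. At most one further round is needed for the anchor.
\end{IEEEproof}

\subsection{Final Convergence Theorems}

\begin{theorem}[One Static Grouping]
\label{thm:static}
Draw one random grouping and never change it.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:sc}, a single stage with $\nu=0$, $\sigma=\mu$ and $a_i=0$ satisfies, for every $K\ge1$,
\[
\E\|w^K-w^*\|^2\le\frac{5\zeta^2}{\mu^2mK^2}.
\]
\item[(b)] Under Assumption~\ref{as:lip}, expected objective error $\eps$ is reached within $288BR/(\eps m^{1/4})+2$ rounds.
\item[(c)] Under Assumption~\ref{as:sm}, for every $k\ge1$, expected objective error at most $321LR^2/(m^{1/3}k^2)$ is reached within $3k+1$ rounds.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part (a) combines Lemmas~\ref{lem:stage} and~\ref{lem:sample}. Part (b) is Proposition~\ref{prop:phase}(i) with $c_0=0$, $p=1$ and accuracy parameter $\eps/3$.

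For (c), first run $k$ steps of accelerated gradient descent on $F$ from $0$. The result $x$ has error at most $\Delta=2LR^2/k^2$. Next, run a stage of $k$ iterations with anchor point $x$, center $0$ and $\sigma=\nu=L/(m^{1/3}k^2)$. Let $u$ minimize $H=F+\frac\nu2\|\cdot\|^2$. Then
\[
F(u)\le H(u)\le F^*+\nu R^2/2\le F^*+\Delta .
\]
Neither $x$ nor $u$ depends on the grouping. Lemmas~\ref{lem:stage}--\ref{lem:anchor} give
\[
\E\|w^k-u\|^2\le\frac{40L\Delta}{m\nu^2k^2}=\frac{80R^2}{m^{1/3}} .
\]
Finally, run $k$ accelerated steps on $H$ from $w^k$, and call the result $\hat w$. The gradient of $H$ is $2L$-Lipschitz, so \eqref{eq:agd} yields
\[
\E F(\hat w)\le\E H(\hat w)\le F^*+\frac{\nu R^2}2+\frac{320LR^2}{m^{1/3}k^2}.
\]
The three parts and the anchor use $3k+1$ rounds.
\end{IEEEproof}

\begin{theorem}[Few Regroupings]
\label{thm:main}
Fix $p\ge1$. R-GADMM returns $\hat w$ with $\E F(\hat w)-F^*\le\eps$ at the following costs.
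\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:lip}, it uses $p$ groupings and at most
\[
288\gamma_pBR/\eps+p+1\quad\text{rounds}.
\]
\item[(b)] Under Assumption~\ref{as:sm}, let $\ell=\lceil\log_2(LR^2/(2\eps))\rceil\ge1$. It uses $p\ell$ groupings and
\[
\mathcal O\big(\gamma_p\sqrt{LR^2/\eps}+p\ell\big)\quad\text{rounds}.
\]
\item[(c)] Under Assumption~\ref{as:sm}, suppose that $F$ is $\mu$-strongly convex and $F(0)-F^*\le\Delta_0$. Let $\kappa=L/\mu$ and $\ell=\lceil\log_2(\Delta_0/\eps)\rceil\ge1$. It uses $p\ell$ groupings and
\[
\mathcal O\big((\gamma_p\sqrt\kappa+p)\ell\big)\quad\text{rounds}.
\]
\end{enumerate}
All constants are absolute. For $p=\lceil\log_2\log_2(4m)\rceil$, these bounds hold with $\gamma_p\le\sqrt{2/m}$.
\end{theorem}

\begin{IEEEproof}
Part (a) is Proposition~\ref{prop:phase}(i) with $c_0=0$ and accuracy parameter $\eps/3$.

For (b) and (c), put $x_0=0$ and $\Delta_t=2^{-t}\Delta_0$, where $\Delta_0=LR^2/2$ in (b). For $t=0,\dots,\ell-1$, run a phase with anchor point $x_t$, accuracy parameter $\Delta_t/6$ and $B^2=8L\Delta_t$. Call its output $x_{t+1}$. In (b), use center $0$ and radius $R$. In (c), use center $x_t$ and radius $\sqrt{2\Delta_t/\mu}$, which is valid by strong convexity whenever $\E F(x_t)-F^*\le\Delta_t$. Proposition~\ref{prop:phase}(ii) and induction give $\E F(x_t)-F^*\le\Delta_t$ for all $t\le\ell$.

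In (b), phase $t$ costs at most $576\gamma_pR\sqrt{8L/\Delta_t}+p+1$ rounds. The first terms form a geometric series, and $\Delta_{\ell-1}>\eps$. In (c), each phase costs at most $2304\gamma_p\sqrt\kappa+p+1$ rounds.

Finally, $2^p\ge\log_2m$ implies $m^{2^{-p-1}}\le\sqrt2$.
\end{IEEEproof}

\noindent\textit{Remark on computation-aware grouping.}
Suppose that the client latencies are independent draws from one continuous distribution and are independent of the objectives. Sorting by latency, as in \cite{Wei2026}, then produces a random grouping, so Theorem~\ref{thm:static} applies to it. If every group answers within $\tau_{\max}+1$ time slots, the cloud can wait for all answers. Each round then takes at most $\tau_{\max}+1$ slots, and no error floor appears.

\section{Lower Bounds}
\label{sec:lower}

This section shows that neither better grouping rules nor more frequent regrouping can improve Theorem~\ref{thm:main} substantially. We distribute the links of a chain function \cite{Nesterov2018} among the clients, following \cite{Arjevani2015,Lee2017}. To defeat data-aware rules, one instance contains every assignment of the links at once.

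\subsection{Algorithm Class}

A closed subspace $V\subseteq\mathcal H$ is \emph{invariant} for a group $\Gamma$ if it contains the following vectors:
\begin{itemize}
\item the minimum-norm subgradient of $f_i$ at $w$, for all $i\in\Gamma$ and $w\in V$;
\item the minimizer of $\sum_{i\in\Gamma}\alpha_if_i+\langle\lambda,\cdot\rangle+\frac\rho2\|\cdot\|^2$, for all $\alpha_i,\rho\ge0$ and $\lambda\in V$ for which it exists and is unique.
\end{itemize}
Put $W_0=\{0\}$. For each group of round $r$, take the smallest invariant subspace containing $W_{r-1}$. Let $W_r$ be the closed span of these subspaces. A \emph{span algorithm} with $K$ rounds chooses any $K$ groupings and outputs any $\hat w\in W_K$. These choices may depend on the whole instance. The class contains all methods of Section~\ref{sec:conv}, started at $0$.

\subsection{Hard Instances}

Let $\omega=(A_1,\dots,A_D)$ be a random sequence of client sets, each of size $qM$, where $D\le\infty$. Let $\mathcal H$ consist of the maps $w=(w_t(\omega))_{t=1}^D$ with
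\[
\|w\|^2=\E_\omega\sum_tw_t(\omega)^2<\infty .
\]
Fix a constant $b>0$, a number $\mu\ge0$ and a convex function $\varphi\ge0$ with $\varphi(0)=0$. With the convention $w_0=b$, define
\begin{equation}
f_i(w)=\frac1q\,\E_\omega\sum_{t:\,i\in A_t}\varphi(w_t-w_{t-1})+\frac\mu2\|w\|^2 .
\label{eq:hard}
\end{equation}
The instance is deterministic, since $\omega$ only indexes coordinates. Averaging over the clients gives
\[
F(w)=\E_\omega\sum_t\Big[\varphi(w_t-w_{t-1})+\frac\mu2w_t^2\Big].
\]

We use two choices of $\varphi$. For $\varphi(s)=\beta|s|$, the Cauchy--Schwarz inequality shows that the first term of \eqref{eq:hard} is $2\beta\sqrt{D/q}$-Lipschitz, provided that $\Pr(i\in A_t)=q$ for all $i$ and $t$. For $\varphi(s)=\beta s^2/2$, the gradient of $f_i$ is $(4\beta/q+\mu)$-Lipschitz.

Given the groupings, put $t_0(\omega)=0$. For a group $\Gamma$ of round $r$, let $t_{r,\Gamma}(\omega)$ be the supremum of all $t\ge t_{r-1}(\omega)$ such that $\Gamma$ meets every $A_s$ with $t_{r-1}(\omega)<s\le t$. Put $t_r=\max_\Gamma t_{r,\Gamma}$.

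\begin{lemma}[Progress of a Span Algorithm]
\label{lem:progress}
Every $w\in W_r$ satisfies $w_t(\omega)=0$ for all $t>t_r(\omega)$, almost surely.
\end{lemma}

\begin{IEEEproof}
We use induction on $r$. Let $V$ consist of the vectors that vanish for $t>t_{r,\Gamma}(\omega)$, and let $\Pi$ be the orthogonal projection onto $V$. Then $W_{r-1}\subseteq V$. No member of $\Gamma$ holds link $t_{r,\Gamma}+1$, so $f_i(\Pi w)\le f_i(w)$ for all $i\in\Gamma$ and all $w$.

Consequently, applying $\Pi$ does not increase the objective of a group subproblem with $\lambda\in V$, and a unique minimizer lies in $V$. Moreover, if $w\in V$ and $s\in\partial f_i(w)$, then
\[
f_i(y)\ge f_i(\Pi y)\ge f_i(w)+\langle\Pi s,y-w\rangle
\]
for all $y$. Thus $\Pi s$ is also a subgradient, and the one of minimum norm lies in $V$. Hence $V$ is invariant for $\Gamma$. Taking the span over the groups proves the claim.
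\end{IEEEproof}

\subsection{Limits of Arbitrary Regrouping}

\begin{theorem}[No Grouping Rule Is Much Faster]
\label{thm:lower}
Let $K\ge1$ and $T=\lceil4K\log_2(2G)\rceil$. In each case below, there is one instance on which every span algorithm with $K$ rounds satisfies the stated bound.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:sc},
\[
\|\hat w-w^*\|^2\ge\zeta^2/(192\mu^2mT^2).
\]
\item[(b)] Under Assumption~\ref{as:lip}, $F(\hat w)-F^*\ge BR/(7\sqrt m\,T)$.
\item[(c)] Under Assumption~\ref{as:sm}, $F(\hat w)-F^*\ge LR^2/(48mT^2)$.
\item[(d)] For $\mu$-strongly convex $f_i$ with $L$-Lipschitz gradients and $\kappa=L/\mu>1$, we have $w^*\ne0$ and
\[
\|\hat w-w^*\|^2\ge\tfrac12e^{-4T\sqrt{3m/(\kappa-1)}}\|w^*\|^2 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let the $A_t$ be independent uniform sets of size $\lfloor G/2\rfloor$. Then $q\ge1/(3m)$, and a fixed group meets $A_t$ with probability at most $mq\le1/2$.

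Fix any sequence of groupings. If $t_K\ge T$, then $\{1,\dots,T\}$ splits into $K$ consecutive, possibly empty intervals such that one group of round $r$ meets every $A_t$ in interval $r$. A union bound over the intervals and groups gives
\[
\Pr(t_K\ge T)\le\binom{T+K}{K}G^K2^{-T}\le\Big(\frac23\Big)^T(4G)^K\le\frac12 .
\]
The middle step uses $\binom{T+K}K(3/4)^T(1/4)^K\le1$. By Lemma~\ref{lem:progress}, on a set of $\omega$ of probability at least $1/2$,
\begin{equation}
\hat w_t(\omega)=0\quad\text{for all }t\ge T.
\label{eq:zero}
\end{equation}

(a) Take $D=2T$ and $\varphi(s)=\beta|s|$, with $\beta=\frac\zeta2\sqrt{q/D}$ and $b=\beta/(\mu D)$. The constant vector $w_t^*=b$ is optimal. Indeed, the link subgradients $-\mu b(D-t+1)$ lie in $[-\beta,\beta]$ and cancel the gradient of the quadratic term. The corresponding client subgradients are $s_i=l_i-\bar l$, where $l_i$ is a subgradient of the first term of \eqref{eq:hard}. Since $\|l_i\|\le\zeta$, Assumption~\ref{as:sc} holds. By \eqref{eq:zero},
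\[
\|\hat w-w^*\|^2\ge\frac{Tb^2}2=\frac{\zeta^2q}{64\mu^2T^2}.
\]

(b) Take $D=T$, $\mu=0$, $b=R/\sqrt T$ and $\varphi(s)=\beta|s|$, with $\beta=\frac B2\sqrt{q/T}$. The constant vector $b$ has norm $R$ and value $F^*=0$. If $\hat w_T(\omega)=0$, the absolute increments sum to at least $b$. Hence $F(\hat w)\ge\beta b/2=BR\sqrt q/(4T)$.

(c) Use the same $D$, $\mu$ and $b$ as in (b), with $\varphi(s)=\beta s^2/2$ and $\beta=Lq/4$. If $\hat w_T(\omega)=0$, the squared increments sum to at least $b^2/T$. Hence $F(\hat w)\ge LqR^2/(16T^2)$.

(d) Take $D=\infty$, $b=1$ and $\varphi(s)=\beta s^2/2$, with $\beta=q(L-\mu)/4$. The minimizer is $w_t^*=\theta^t$, where $\theta\in(0,1)$ solves $\beta(1-\theta)^2=\mu\theta$. This equation says that $2\sinh(\frac12\ln\frac1\theta)=\sqrt{\mu/\beta}$. Therefore
\begin{equation}
\ln\frac1\theta\le\frac2{\sqrt{q(\kappa-1)}}.
\label{eq:theta}
\end{equation}
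By \eqref{eq:zero}, $\|\hat w-w^*\|^2\ge\frac12\theta^{2T}\|w^*\|^2$.

Substituting $q\ge1/(3m)$ completes all four cases.
\end{IEEEproof}

Thus Theorem~\ref{thm:static}(a) and the leading terms of Theorem~\ref{thm:main}, with $p=\lceil\log_2\log_2(4m)\rceil$, are optimal up to a factor $\mathcal O(\log G)$. In case (d), passing from distance to objective error loses at most a factor $\kappa$ in accuracy. The comparison therefore applies when $\kappa\ge4$ and $\eps/\Delta_0\le\kappa^{-2}$.

\subsection{Necessity of Regrouping for a Faster Linear Rate}

\begin{theorem}[Bounded Regrouping]
\label{thm:wear}
Let $K,p\ge1$ and $\kappa=L/\mu>1$. There are $\mu$-strongly convex quadratics $f_i$ with $L$-Lipschitz gradients and $w^*\ne0$ such that every span algorithm with $K$ rounds and at most $p-1$ changes of grouping satisfies
\[
\|\hat w-w^*\|^2\ge(3^MK)^{-p}\,e^{-8K\sqrt{3/(\kappa-1)}}\|w^*\|^2 .
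\]
\end{theorem}

\begin{IEEEproof}
Use the quadratic chain from Theorem~\ref{thm:lower}(d), now with sets of size $m\lfloor G/2\rfloor$, so that $q\ge1/3$. Consider all sequences of $K$ ordered pairs $(A_{2r-1},A_{2r})$ of disjoint sets in which the pair changes at most $p-1$ times. There are at most $(3^MK)^p$ such sequences. Extend each by $A_t=A_1$ for $t>2K$, and let $\omega$ be uniform among them.

Fix the groupings of the algorithm. From each grouping, form two disjoint unions of $\lfloor G/2\rfloor$ groups. These pairs define one of the sequences $\omega$. For this $\omega$, no group of round $r$ meets both $A_{2r-1}$ and $A_{2r}$. Induction gives $t_r(\omega)\le2r$. By Lemma~\ref{lem:progress},
\[
\|\hat w-w^*\|^2\ge(3^MK)^{-p}\theta^{4K}\|w^*\|^2,
\]
and \eqref{eq:theta} finishes the proof.
\end{IEEEproof}

For fixed $p$ and $M$, the asymptotic rate is therefore no better than $e^{-\mathcal O(K/\sqrt\kappa)}$ when $\kappa\ge2$. Accelerated gradient descent attains this order without any edge computation. In this sense, the growth of the number of groupings with $\ell$ in Theorem~\ref{thm:main}(c) is necessary.

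\section{Conclusion}
\label{sec:concl}

We proposed R-GADMM and showed that edge groups of size $m$ reduce the number of cloud rounds by a factor $\sqrt m$ for general convex problems in every dimension. One random grouping suffices for the distance to a strongly convex minimizer. For the objective error, $\mathcal O(\log\log m)$ groupings suffice in total on Lipschitz problems, and per halving of the error on smooth problems. Within the span class, no grouping rule improves the leading terms by more than $\mathcal O(\log G)$.

Three points remain open. We have not shown that the static exponents $1/4$ and $1/6$ are optimal, or that $\log\log m$ groupings are necessary. The factor $\log G$ between the upper and lower bounds is unresolved. Finally, the analysis assumes exact group subproblems and does not optimize the work done at the edge.

\end{document}
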